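# Nash Equilibria in Random Distribution-Valued Games

Claude

*Autonomous unpublished manuscript*

### A Criterion for Any Number of Players, and Large Zero-Sum Games

## Abstract

Bürgin [Bür21] proved that a two-player game with lexicographically ordered payoffs in $\mathbb R^m$, $m\ge2$, almost surely has no non-pure Nash equilibrium if all payoff coordinates are iid and absolutely continuous. Lexicographic games represent tail-ordered games whose payoffs are finitely supported distributions.

We let the payoffs be drawn independently from an arbitrary law $\mu$, either on $\mathbb R^m$ or on the compactly supported distributions. If $\mu$ gives mass zero to every affine line, then almost surely all equilibria are pure, for any number of players. This condition is also necessary when the payoffs are totally ordered and at least two players have a choice.

For tail-ordered $N\times N$ zero-sum games with compactly supported payoffs, we then allow atoms and assume only that $\mu$ is not concentrated on a single line. The probability that any equilibrium exists tends to zero faster than every power of $N$, and no faster rate holds for all such $\mu$. If the payoffs have a common finite support, the decay is exponential.

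# 1 Introduction

In a *distribution-valued game*, each strategy profile gives each player a probability distribution of gains or losses. Rass [Ras15] proposed this model for risk management together with the *tail order*, which compares distributions by their moments of high order. On a finite support in $[1,\infty)$, this amounts to comparing probability vectors lexicographically from the right.

Nash's existence theorem fails for these games, and Bürgin [Bür21, Section 4.4.2] showed that mixing typically does not help. Take a bimatrix game with lexicographically ordered payoffs in $\mathbb R^m$, $m\ge 2$, all of whose coordinates are iid and absolutely continuous. Almost surely it has no non-pure equilibrium, and it has an equilibrium exactly when its last coordinate has a pure one. It follows that large zero-sum games of this kind rarely have an equilibrium.

The hypotheses exclude many natural ways of drawing payoff distributions. The coordinates of a random probability vector are dependent. A distribution drawn from a smooth one-parameter family lies on a curve. A histogram of finitely many observations in fixed bins has a purely atomic law. Distributions with infinite support are not covered either.

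Some hypothesis is needed. If all payoffs are mixtures of two comparable distributions, the game is equivalent to a real-valued game and always has an equilibrium. This paper shows, in two senses, that such *lines* of payoffs are the only source of exceptions.

The first contribution concerns games of fixed size (Theorem 4.4). For any number of players, independent payoffs whose laws vanish on lines almost surely admit only pure equilibria. For iid totally ordered payoffs, with at least two players who have a choice, this condition is necessary as well. Thus we identify exactly the payoff laws for which Bürgin's conclusion about non-pure equilibria holds.

The second contribution concerns $N\times N$ zero-sum games with iid compactly supported payoffs (Theorem 5.5 and Corollary 5.6). The law may now charge lines, and may even consist of three atoms. As long as it is not concentrated on one line, the probability of an equilibrium is $O(N^{-K})$ for every $K$. It is exponentially small if the payoffs lie in a finite-dimensional space. Section 5.5 shows that neither type of decay can be improved in general.

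Section 2 collects standard tools, and Section 3 places the tail order and the lexicographic order in one framework.

### Related Work

Two papers directly continue [Bür21]. Bürgin, Epperlein and Wirth [BEW21] show that the tail order is antisymmetric but not total on distributions with compact support in $(0,\infty)$, and exhibit a game without equilibrium. Rass et al. [RKS+21] restrict attention to piecewise polynomial densities and propose a different solution concept. We know of no earlier extension of the probabilistic theorem of [Bür21]. That non-Archimedean utilities can destroy equilibria goes back at least to Fishburn [Fis72].

Dimension counting is a familiar method for generic games [Har73, BZ94]. The additional point in Section 4 is that it can be made to work for singular laws.

For real-valued zero-sum games, Goldman [Gol57] computed the probability of a pure saddle point. Jonasson [Jon04] proved that optimal strategies in large Gaussian games have supports of linear size with high probability. Zhou [Zho26] obtains much finer results for symmetric laws of finite variance, including discrete ones, and observes that optimal strategies at a fixed size are almost surely unique exactly for atomless laws. We need a support bound without symmetry and prove it in Lemma 5.3.

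Several techniques in Section 5 come from random matrix theory. Exposing rows one at a time and applying the Littlewood–Offord inequality is Komlós's method [Kom67]. The use of free coordinates of a subspace follows Odlyzko [Odl88], and sparse vectors are treated separately as in [RV08]. Lemma 5.1 is an estimate of a known type [Hal77], proved here for completeness.

# 2 Mathematical Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\Delta(J)$ for the probability vectors on a finite set $J$. Let $V$ be the space of real sequences with its product Borel $\sigma$-algebra. We regard $\mathbb R^m$ as a subspace of $V$. A *flat* is a finite-dimensional affine subspace, and a *line* is a flat of dimension one.

**Definition 2.1.** A probability measure $\mu$ on $V$ is *line-null* if $\mu(L)=0$ for every line $L$. Its *dimension* $\dim\mu$ is the least dimension of a flat of mass one, or $\infty$ if there is no such flat.

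Events asserting that certain mixed strategies exist are projections of Borel sets, so they are measurable after completion. We sometimes fix part of the payoffs and choose a vector depending on them. This only serves to bound the conditional probability of such an event, so the choice need not be measurable.

## 2.1 Semialgebraic Sets

We use the following facts [BCR98; vdD98, Chapters 4 and 7].

- **(S1)** Semialgebraic sets are closed under Boolean operations and projections. Their dimension is additive on products, is the maximum on finite unions, and is the usual one on $C^1$ manifolds. Semialgebraic maps do not increase it, and injective ones preserve it.
- **(S2)** Let $B\subseteq\mathbb R^a\times\mathbb R^b$ be semialgebraic. The set $B(r)$ of points of $\mathbb R^a$ whose fibre has dimension $r$ is semialgebraic, and the part of $B$ above it has dimension $\dim B(r)+r$.
- **(S3)** A semialgebraic subset of $\mathbb R^2$ of dimension at most one is a finite union of subsets of lines and of *curved arcs*. A curved arc is the graph of a semialgebraic $C^2$ function on an open interval whose second derivative has no zero.

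Fact (S3) is $C^2$ cell decomposition, refined by the sign of the second derivative. Distinct points of a curved arc have non-parallel tangents.

## 2.2 Probability Estimates

- **(P1)** If $y_1,\dots,y_n$ are nonzero reals and $\eta_1,\dots,\eta_n$ are independent fair bits, then $\mathbb P(\sum y_j\eta_j=t)\le 2^{-n}\binom n{\lfloor n/2\rfloor}\le(n+1)^{-1/2}$ for every $t$ [Erd45].
- **(P2)** A sum $Z$ of $n$ independent indicators satisfies the Chernoff–Hoeffding bounds, for $t>0$:
$$\mathbb P(Z\ge t)\le (e\,\mathbb EZ/t)^t,\qquad \mathbb P(Z\ge \mathbb EZ+t)\le e^{-2t^2/n},\qquad \mathbb P(Z\le \mathbb EZ/2)\le e^{-\mathbb EZ/8}.$$
- **(P3)** If each of $n$ successively revealed events has conditional probability at most $p$ given the past, then at least $r$ of them occur with probability at most $\binom nr p^r$. This is a union bound.
- **(P4)** An $N\times N$ matrix with iid bounded real entries of mean zero has operator norm at most $M\sqrt N$ with probability at least $1-2e^{-N}$, where $M$ depends only on the bound [Ver18, Theorem 4.4.5]. For $0<\varepsilon\le1$, the unit sphere of $\mathbb R^s$ has an $\varepsilon$-net of at most $(3/\varepsilon)^s$ points [Ver18, Corollary 4.2.13].

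# 3 Games with Ordered Payoffs

Our arguments need only that preferences are antisymmetric and compatible with mixing. We express this by a cone.

**Definition 3.1 (Order Cone).** An *order cone* is a Borel set $\mathcal C\subseteq V$ that is closed under addition and multiplication by positive reals, and satisfies $\mathcal C\cap-\mathcal C=\{0\}$. We write $u\le v$ if $v-u\in\mathcal C$.

We will repeatedly use the following immediate consequence.

$$\text{If a combination of elements of }\mathcal C\text{ with positive weights lies in }-\mathcal C,\text{ all these elements are }0. \tag{3.1}$$

The *reflected lexicographic order* on $\mathbb R^m$ is given by the cone consisting of $0$ and the vectors whose last nonzero coordinate is positive.

Let $\mathcal D_c$ be the set of compactly supported Borel probability measures on $\mathbb R$, and let $m_k(P)=\int x^k\,dP$. The *tail order* is defined by $P\preccurlyeq_{\rm tail}Q$ if $m_k(P)\le m_k(Q)$ for all large $k$. It is total on distributions with finite support in $[1,\infty)$ [Bür21, Section 4.3]. The next lemma contains the antisymmetry observed in [BEW21, Corollary 4].

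**Lemma 3.2.** The map $\mathbf m:\mathcal D_c\to V$, $P\mapsto(m_k(P))_{k\ge0}$, is injective and preserves mixtures. There is an order cone for which $P\preccurlyeq_{\rm tail}Q$ is equivalent to $\mathbf m(P)\le\mathbf m(Q)$. For every flat $F$, the set $F\cap\mathbf m(\mathcal D_c)$ is bounded in $F$.

*Proof.* The map $\mathbf m$ extends linearly to compactly supported finite signed measures. The extension is injective by the Weierstrass approximation theorem.

Let $\mathcal C$ consist of $0$ and all sequences that are eventually non-negative but not eventually zero. This is an order cone. If $m_k(P)=m_k(Q)$ for all $k\ge k_0$, then all moments of $x^{k_0}(Q-P)$ vanish. So $Q-P$ is concentrated at $0$, and having total mass zero, it vanishes. Hence $\mathcal C$ induces the tail order.

Finally, the distributions mapped into $F$ span a finite-dimensional space, by injectivity. They all have total variation norm one, and a linear map on a finite-dimensional normed space is bounded. ∎

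We identify distributions with their moment sequences. The line through $P\ne Q$ then consists of the signed measures $(1-t)P+tQ$, $t\in\mathbb R$. From now on, an arbitrary order cone is fixed.

**Definition 3.3 (Game, Nash Equilibrium; cf. [Bür21, Section 4.1]).** A *game* consists of finite strategy sets $S_1,\dots,S_n$ and payoffs $u_i(s)\in V$ for $i\in[n]$ and $s\in\prod_j S_j$. Payoffs are extended multilinearly to mixed profiles. A mixed profile $\sigma$ is a *Nash equilibrium* if
$$u_i(\sigma_i',\sigma_{-i})\le u_i(\sigma)\qquad\text{for all } i\in[n] \text{ and } \sigma_i'\in\Delta(S_i).$$
A two-player game is *zero-sum* if $u_2=-u_1$. Equivalently, both players receive $u_1$ and rank it in opposite ways.

As in [Bür21], the equilibrium payoff must be weakly preferred to every deviation, even when the order is not total.

**Lemma 3.4.** If $\sigma$ is a Nash equilibrium, then $u_i(a,\sigma_{-i})=u_i(\sigma)$ for all $i$ and all $a\in\operatorname{supp}\sigma_i$.

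*Proof.* The vectors $u_i(\sigma)-u_i(a,\sigma_{-i})$ lie in $\mathcal C$, and their average under $\sigma_i$ is zero. Apply (3.1). ∎

# 4 Non-Pure Equilibria in Games of Fixed Size

Lemma 3.4 gives as many vector equations as there are unknown probabilities. In [Bür21], one coordinate determines the strategies, and an independent second coordinate then violates the equations. For a general law, one coordinate may determine all the others, so this argument is unavailable. Instead we show that each equation imposes at least one condition on the payoffs, and that one equation imposes two.

## 4.1 Reduction to Planar Curves

**Lemma 4.1.** Given finitely many line-null laws on $V$, there are a Borel subspace $V_0$ of full measure for all of them and a Borel linear map $\pi:V_0\to\mathbb R^2$ under which they remain line-null.

*Proof.* Choose $\varepsilon_k>0$ such that $\{v:\varepsilon_k|v_k|>2^{-k}\}$ has mass at most $2^{-k}$ under each law. By the Borel–Cantelli lemma, $V_0=\{v:\sum_k\varepsilon_k|v_k|<\infty\}$ has full measure. Let $g_k$ be independent and uniform on $[0,1]^2$, and put $\pi(v)=\sum_k\varepsilon_kv_kg_k$.

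Let $a,b\in V_0$ be linearly independent, and choose $k,k'$ with $a_kb_{k'}\ne a_{k'}b_k$. Given the other $g$'s, $\det(\pi a,\pi b)$ is a polynomial in $(g_k,g_{k'})$. Its quadratic part is a nonzero multiple of $\det(g_k,g_{k'})$, so it is nonzero almost surely.

A law is line-null exactly when three independent samples from it are almost surely affinely independent. By the previous paragraph and Fubini's theorem, almost every $\pi$ preserves this property. ∎

Call a finite measure *generic on* a semialgebraic set $\Gamma$ if it is concentrated on $\Gamma$ and vanishes on all semialgebraic subsets of smaller dimension.

**Lemma 4.2.** A line-null law on $\mathbb R^2$ is a countable sum of measures, each generic on a curved arc or on $\mathbb R^2$. A finite product of generic measures is generic on the product set.

*Proof.* Among all countable unions of curved arcs, take one, $U$, of maximal measure. Split the restriction of the law to $U$ disjointly among these arcs. Each piece is atomless, and hence generic on its arc. The restriction to the complement of $U$ vanishes on all curved arcs and all lines. By (S3), it is generic on $\mathbb R^2$.

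For the second statement, let $B\subseteq\Gamma_1\times\Gamma_2$ be semialgebraic with $\dim B<\dim\Gamma_1+\dim\Gamma_2$. By (S2), the points of $\Gamma_1$ whose fibre has dimension $\dim\Gamma_2$ form a set of dimension less than $\dim\Gamma_1$. So $B$ is null by Fubini's theorem. Induction handles more factors. ∎

**Lemma 4.3.** Let $X_1,\dots,X_M\in V$ be independent with line-null laws. Let $\Sigma$ be a semialgebraic set, let $t\ge\max(1,\dim\Sigma)$ be an integer, and let $w_{rs}:\Sigma\to\mathbb R$ be semialgebraic for $r\in[t]$, $s\in[M]$. Assume:

1. At every $\sigma\in\Sigma$, at least three of the numbers $w_{1s}(\sigma)$ are nonzero.
2. For each $r\ge2$ there is an index $s_r$ such that $w_{rs_r}$ has no zero and $w_{r's_r}\equiv0$ for all $r'\ne r$.

Then almost surely no $\sigma\in\Sigma$ satisfies
$$\sum_s w_{rs}(\sigma)X_s=0\qquad\text{for all }r\in[t]. \tag{4.1}$$

*Proof.* Linear maps preserve (4.1), so by Lemma 4.1 we may assume $X_s\in\mathbb R^2$. Let $\Gamma=\prod_s\Gamma_s$, where each factor is a curved arc or the plane, and put $g=\dim\Gamma$. By Lemma 4.2, it suffices to show that the points of $\Gamma$ for which (4.1) is solvable form a set of dimension less than $g$.

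We first claim that an equation
$$w_ax_a+w_bx_b+w_cx_c=z,\qquad w_aw_bw_c\ne0,$$
has a solution set of codimension at least two in $\Gamma_a\times\Gamma_b\times\Gamma_c$, for every $z\in\mathbb R^2$. If one factor is the plane, its variable is determined by the other two, and the claim follows. Otherwise all three factors are curved arcs. The derivative of the left side then has rank two unless the three tangents are parallel. The triples with parallel tangents form a closed set that projects injectively to $\Gamma_a$, so it has dimension at most one. Outside this set, the solutions form a one-dimensional manifold or the empty set. This proves the claim.

Fix $\sigma$, and let $Z_\sigma\subseteq\Gamma$ be the solution set of (4.1). By assumption 2, forgetting the coordinates $s_2,\dots,s_t$ is injective on $Z_\sigma$. The remaining factors have total dimension at most $g-(t-1)$, and they contain all variables of the first equation. By assumption 1, the claim and (S2), that equation lowers the dimension by at least two. Hence $\dim Z_\sigma\le g-t-1$. By (S1) and (S2), the set $\bigcup_\sigma Z_\sigma$ is semialgebraic of dimension at most $g-t-1+\dim\Sigma<g$. ∎

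## 4.2 The Criterion

**Theorem 4.4.** Consider a random game with any number of players and fixed finite strategy sets.

1. If the payoffs $u_i(s)$ are independent and have line-null laws, then almost surely every Nash equilibrium is pure. For two players, independence is needed only among the payoffs of each single player, so zero-sum games are included.
2. Suppose that all payoffs are iid with a law $\mu$ concentrated on a totally ordered set, and that at least two players have more than one strategy. Then
$$\mathbb P(\text{there is a non-pure Nash equilibrium})=0\iff\mu\text{ is line-null}.$$

*Proof.* 1. There are finitely many choices of supports $T_1,\dots,T_n$, so we may fix one. If exactly one $T_i$ has more than one element, Lemma 3.4 forces two payoffs of player $i$ to coincide. This has probability zero, because line-null laws are atomless.

Suppose that at least two players mix. Let $\Sigma$ be the set of profiles with these exact supports, and fix $a_i\in T_i$ for each $i$. Lemma 3.4 gives the equations
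$$\sum_{s_{-i}\in T_{-i}}\Big(\prod_{j\ne i}\sigma_j(s_j)\Big)\big(u_i(a,s_{-i})-u_i(a_i,s_{-i})\big)=0,\qquad i\in[n],\ a\in T_i\setminus\{a_i\}.$$
There are $\sum_i(|T_i|-1)=\dim\Sigma$ of them. Each has $2|T_{-i}|\ge4$ nowhere vanishing coefficients. The variables $u_i(a,s_{-i})$ occur only in the equation indexed by $(i,a)$. So Lemma 4.3 applies.

For two players, assume by symmetry that $|T_1|\ge|T_2|\ge2$. Apply Lemma 4.3 to the $|T_1|-1$ equations of player 1, with $\Sigma$ the set of strategies with support $T_2$. This involves only the payoffs of player 1.

2. One direction is part 1. For the other, let $L$ be a line with $\mu(L)>0$. If $\mu$ has an atom, all payoffs coincide with positive probability, and then every profile is an equilibrium.

Otherwise $L$ contains two distinct comparable points. So $L=\{a+tc:t\in\mathbb R\}$ with $c\in\mathcal C\setminus\{0\}$, and $L$ is ordered by $t$. Cut $L$ into a lower and an upper half-line, both of positive mass. Let players 1 and 2 have more than one strategy, and colour the strategies of each of them red and blue, using both colours.

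With positive probability, the following hold together: all payoffs lie in $L$; player 1's payoff is in the upper half-line exactly when the two colours agree; and player 2's payoff is there exactly when they differ. Such a game has no pure equilibrium. It is equivalent to a finite real-valued game, so it has a mixed equilibrium by Nash's theorem [Nas50]. ∎

**Remark 4.5.** The theorem of [Bür21] is a special case. For $m\ge2$, iid absolutely continuous coordinates give a line-null law on $\mathbb R^m$. The last coordinates of all payoffs are almost surely distinct, so they alone determine the pure equilibria.

**Example 4.6.** Part 1 applies to tail-ordered games whose payoffs are drawn independently in any of the following ways.

- A probability vector on at least three fixed points is drawn with any density on the simplex.
- The vector $((1-\theta)^2,\,2\theta(1-\theta),\,\theta^2)$ is used, where $\theta\in[0,1]$ has any atomless law. A line meets this parabola at most twice.
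- The uniform distribution on $[1,\theta]$ is used, where $\theta>1$ has any atomless law. Any three distinct distributions of this form are linearly independent.

Three support points are needed in the first case. The distributions on $\{1,2\}$ lie on a totally ordered line, so games with these payoffs always have an equilibrium.

# 5 Nash Equilibria in Large Zero-Sum Games

When $\mu$ has atoms, the indifference equations can hold with positive probability, and counting dimensions no longer suffices. We now show that equilibria of zero-sum games nevertheless become rare as the size grows.

Throughout, $X=(X_{ij})$ is an $N\times N$ matrix with iid entries of law $\mu$. The row player maximizes, and $p_N$ is the probability that the game has a Nash equilibrium. An equilibrium $(x,y)$ with value $v=x^TXy$ satisfies
$$(Xy)_i\le v\le(x^TX)_j\qquad\text{for all }i,j. \tag{5.1}$$
By Lemma 3.4, equality holds for $i\in\operatorname{supp}x$ and for $j\in\operatorname{supp}y$. Replacing $X$ by $-X^T$ exchanges the players and preserves all our hypotheses on $\mu$. Vectors indexed by a subset of $[N]$ are extended by zero.

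Large supports will be excluded by the equalities in (5.1). Small supports require the inequalities too.

## 5.1 Large Supports

**Lemma 5.1.** Let $D\ge1$ be an integer with $\dim\mu\ge D$. There is a constant $C_D=C_D(\mu)$ such that, for independent $Y_1,\dots,Y_l$ of law $\mu$, nonzero reals $y_1,\dots,y_l$ and $v\in V$,
$$\mathbb P\Big(\sum_j y_jY_j=v\Big)\le C_D\,l^{-D/2}.$$

*Proof.* Let $\alpha$ be the total mass of the atoms of $\mu$. Given the other variables, the equation prescribes the value of $Y_j$. So, up to a null set, it forces every $Y_j$ to be an atom. If $\alpha<1$, the resulting bound $\alpha^l$ suffices.

If $\alpha=1$, there are affinely independent atoms $a_0,\dots,a_D$. Let $\varepsilon$ be the least of their masses. Take $D$ disjoint groups of $g=\lfloor l/D\rfloor$ indices. For $j$ in group $r$, we can generate $Y_j$ by declaring $j$ *active* with probability $\varepsilon$. An active $Y_j$ equals $a_0+\eta_j(a_r-a_0)$ for a fair bit $\eta_j$, and an inactive one is drawn from the remaining part of $\mu$.

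Condition on everything except these bits. The vectors $a_r-a_0$ are linearly independent, so the equation prescribes $\sum y_j\eta_j$ over the active indices of each group. By (P1), its conditional probability is at most $\prod_r(1+n_r)^{-1/2}$, where the numbers $n_r$ of active indices are independent and $\operatorname{Bin}(g,\varepsilon)$. Finally,
$$\mathbb E(1+n_r)^{-1/2}\le\big(\mathbb E(1+n_r)^{-1}\big)^{1/2}\le(\varepsilon(g+1))^{-1/2}\le(\varepsilon l/D)^{-1/2}.\qquad∎$$

**Lemma 5.2.** Let $D\ge2$ be an integer with $\dim\mu\ge D$. There is $l_0=l_0(\mu,D)$ with the following property. Let $k\ge l\ge l_0$, and let $Y$ be a $k\times l$ matrix with iid entries of law $\mu$. Then
$$\mathbb P\big(\text{some }y\in\mathbb R^l\text{ without zero entries has }(Yy)_1=\dots=(Yy)_k\big)\le l^{-Dk/7}.$$

*Proof.* Since $\dim\mu\ge D$, any $D+1$ independent samples are affinely independent with some probability $p>0$. A flat of dimension less than $D$ and of mass $t$ satisfies $t^{D+1}\le1-p$. So all such flats have mass at most some $\beta<1$.

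Reveal the rows in order, and put
$$W_i=\{z\in\mathbb R^l:(Yz)_1=\dots=(Yz)_i\}.$$
Thus $W_i$ is the kernel on $W_{i-1}$ of the linear map $z\mapsto\sum_jz_j(Y_{ij}-Y_{1j})$. Call step $i\ge2$ *slow* if $W_{i-1}$ contains a vector without zero entries and one of the following holds:

- $\dim W_{i-1}>\sqrt l$, and the dimension drops by less than $D$;
- $\dim W_{i-1}\le\sqrt l$, and the dimension does not drop.

We bound the probability of a slow step given the earlier rows. In the second case, a fixed vector without zero entries must stay in the kernel. By Lemma 5.1, this has probability at most $C_Dl^{-D/2}$.

In the first case, let $d=\dim W_{i-1}$. Choose coordinates $j_1,\dots,j_d$ and a basis $z^1,\dots,z^d$ of $W_{i-1}$ with $z^r_{j_s}=\delta_{rs}$. Condition also on the entries of row $i$ outside these coordinates. The images of the basis vectors are then $Y_{ij_r}+c_r$ with fixed $c_r\in V$. If the rank is less than $D$, at least $d-D+1$ of the images lie in the span of their predecessors while that span has dimension less than $D$. By (P3), this has probability at most
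$$\binom d{D-1}\beta^{d-D+1}\le l^D\beta^{\sqrt l-D},$$
which is at most $C_Dl^{-D/2}$ for large $l$.

If $W_k$ contains a vector without zero entries, then so does every $W_i$, and at most $l/D+\sqrt l$ steps are not slow. For large $l$, at least $k-1-k/2-\sqrt k\ge k/3$ steps are therefore slow. By (P3), the probability of this is at most $2^k(C_Dl^{-D/2})^{k/3}\le l^{-Dk/7}$, again for large $l$. ∎

## 5.2 Small Supports in Finite Dimension

In finite dimension, an equilibrium will give a saddle point of a real-valued game. The following statement about real matrices is therefore enough.

**Lemma 5.3.** Let $A$ be an $N\times N$ real matrix with iid entries from a fixed bounded law that is not a point mass. There are $\delta,c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, both strategies of every saddle point of $A$ have support larger than $\delta N$.

*Proof.* Normalize the entries to mean zero and variance one, with $|A_{ij}|\le B$. For a unit vector $z$, the variable $S=(Az)_i$ has $\mathbb ES^2=1$ and $\mathbb ES^4\le B^2+3$. Hölder's inequality gives
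$$\mathbb ES^+=\tfrac12\mathbb E|S|\ge\tfrac12(B^2+3)^{-1/2}=:4b.$$
By Cauchy–Schwarz, $\mathbb ES^+\le2b+\mathbb P(S\ge2b)^{1/2}$. Hence $\mathbb P(S\ge2b)\ge p:=4b^2$. By (P2), at least $pN/2$ coordinates of $Az$ are at least $2b$, except with probability $e^{-pN/8}$.

Take $M\ge1$ from (P4), and put $\varepsilon=b\sqrt p/(2M)$. The unit vectors with at most $\eta N$ nonzero entries have an $\varepsilon$-net of size at most $(3e/(\eta\varepsilon))^{\eta N}$. Fix $\eta>0$ so small that this is at most $e^{pN/16}$. If $\|A\|\le M\sqrt N$ and $\|z-z'\|_2\le\varepsilon$, then $Az$ and $Az'$ differ by more than $b$ in at most $pN/4$ coordinates.

We take a union bound over the net, for both $A$ and $A^T$. With probability at least $1-e^{-cN}$, we obtain $\|A\|\le M\sqrt N$ together with the following property.

$(*)$ *For every $z\in\mathbb R^N$ with at most $\eta N$ nonzero entries, each of $Az$ and $A^Tz$ has at least $pN/4$ coordinates that are at least $b\|z\|_2$.*

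Assume this event. Let $(x,y)$ be a saddle point with value $v$ and $|\operatorname{supp}y|\le\delta N$, where $\delta\le\eta$. By $(*)$,
$$v\ge b\|y\|_2\ge b/\sqrt{\delta N}.$$
Write $x=x'+x''$, where $x'$ keeps the entries exceeding $1/(\eta N)$. Then $x'$ has at most $\eta N$ nonzero entries, and $\|x''\|_2^2\le1/(\eta N)$. By $(*)$ applied to $-x'$, at least $pN/4$ columns satisfy $(A^Tx')_j\le0$. These columns have $(A^Tx'')_j\ge v$, so
$$v\sqrt{pN/4}\le\|A^Tx''\|_2\le M/\sqrt\eta.$$
The two bounds on $v$ contradict each other if $\delta<b^2p\eta/(4M^2)$. The same argument for $-A^T$ treats $\operatorname{supp}x$. ∎

## 5.3 Small Supports in Infinite Dimension

With infinite supports, the tail order has no highest coordinate to pass to. We use a different idea. If a few columns can hold all rows down to the value $v$, then many other small sets of columns can do so on the rows that the maximizer uses. One of these sets should then give the minimizer a strict improvement.

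**Lemma 5.4.** Let $\dim\mu=\infty$, and let $K\ge3$ be an integer. For large $N$, the probability that there is an equilibrium $(x,y)$ with $|\operatorname{supp}y|\le N^{1/4}$ is at most $2N^{2-K}$.

*Proof.* All constants, and the meaning of "large $N$", depend only on $\mu$, the order cone and $K$.

**Step 1: A small block determines the value.** For a set $J$ of columns and a nonempty set $R$ of rows, let $W(R,J)$ be the space of $z\in\mathbb R^J$ for which $(Xz)_i$ is the same for all $i\in R$. Say that $(R,J)$ *certifies* an equilibrium $(x,y)$ if
$$J=\operatorname{supp}y,\qquad R\subseteq\operatorname{supp}x,\qquad|R|\le|J|,\qquad W(R,J)=W(\operatorname{supp}x,J).$$
Every equilibrium has a certificate. Start with one row of $\operatorname{supp}x$, and add rows of $\operatorname{supp}x$ as long as one of them lowers the dimension. The space always contains $y$, so at most $|J|-1$ rows are added.

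There are at most $N^{2l}$ pairs with $1\le|R|\le|J|=l$. It therefore suffices to show that a fixed pair with $l\le N^{1/4}$ certifies an equilibrium with probability at most $N^{-Kl}$.

Condition on the entries in $R\times J$. We may assume that $W(R,J)$ contains a probability vector with all entries positive. Fix such a vector $y^\circ$, let $v$ be the common value of $(Xy^\circ)_i$ for $i\in R$, and put
$$I^\circ=\{i\in[N]:(Xy^\circ)_i=v\}.$$
If $(R,J)$ certifies $(x,y)$, then $\operatorname{supp}x\subseteq I^\circ$. Moreover $v=x^TXy^\circ=x^TXy$, because $(x^TX)_j$ is constant on $J$. So both of the following events occur.

- $E_1$: some $y\in\Delta(J)$ has $(Xy)_i\le v$ for all $i\notin R$.
- $E_2$: some $x\in\Delta(I^\circ)$ has $(x^TX)_j\ge v$ for all $j\notin J$.

We show that one of them has conditional probability at most $N^{-Kl}$. Let $q$ be the probability that a given row outside $R$ belongs to $I^\circ$.

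**Step 2: The case $q>1/(100Kl)$.** Lemma 5.1 with $D=3$ shows that $l\le l_1$ for a constant $l_1$. Let $\mathcal A$ be the finite set of atoms of mass at least $\theta=1/(200Kl_1^2)$.

For $i\notin R$ and $j\in J$, conditioning on the other entries of row $i$ gives $\mathbb P(i\in I^\circ,\ X_{ij}\notin\mathcal A)\le\theta$. Since $l\theta<q$, there are $a_j\in\mathcal A$ with
$$v=\sum_{j\in J}y_j^\circ a_j. \tag{5.2}$$

Suppose first that some $a\in\mathcal A$ has $a\not\le v$. A row outside $R$ whose entries on $J$ all equal $a$ rules out $E_1$. Hence $\mathbb P(E_1)\le(1-\theta^{l_1})^{N-l_1}$.

Otherwise, (3.1) and (5.2) give $a_j=v$ for all $j$, so $v\in\mathcal A$. Put $\gamma=\mu\{u:u\not\le v\}$. This number ranges over a fixed finite set.

Let $\gamma>0$. Except with probability at most $l_1(1-\gamma\theta^{l_1})^{N-l_1}$, for each $j\in J$ there is a row $i\notin R$ with $X_{ij}\not\le v$ whose other entries on $J$ equal $v$. In this row, $(Xy)_i-v=y_j(X_{ij}-v)$, so $(Xy)_i\le v$ forces $y_j=0$. This rules out $E_1$.

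Let $\gamma=0$. By (3.1), $E_2$ then almost surely requires a row whose entries outside $J$ all equal $v$. This has probability at most $N\rho^{N-l_1}$, where $\rho=\max_u\mu(\{u\})<1$.

Each of these bounds is exponentially small in $N$, and hence at most $N^{-Kl_1}$ for large $N$.

**Step 3: The case $q\le1/(100Kl)$.** Put $k=\lfloor N/(8Kl)\rfloor$, so that $k\ge N^{3/4}/(16K)$ for large $N$. Let $Y$ be a fresh $k\times l$ matrix with iid entries of law $\mu$, and define
$$G=\{\text{some }z\in\Delta([l])\text{ has }(Yz)_i\le v\text{ for all }i\in[k]\},\qquad f=\mathbb P(G).$$
The rows outside $R$ contain $4Kl$ disjoint groups of size $k$. On $E_1$, the event $G$ holds in each group. So $\mathbb P(E_1)\le f^{4Kl}$, and we are done if $f\le N^{-1/4}$. From now on, assume $f>N^{-1/4}$.

**Step 4: One inequality can be made strict.** Let $G_i$ be the event that some $z$ witnesses $G$ and also has $(Yz)_i\ne v$. By symmetry, $h=\mathbb P(G_i)$ does not depend on $i$. Let $B$ be the event that some $z\in\Delta([l])$ has $(Yz)_i=v$ in at least $(1+\rho)k/2$ rows.

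On $B$, these equations and $\sum_j z_j=1$ define a nonempty affine subspace of $\mathbb R^l$. Fewer than $l$ of the rows, together with $\sum_j z_j=1$, already define it. There are at most $(k+1)^l$ choices for these rows. Condition on one choice of rows and their entries, and fix a point $z'$ of the subspace they define. Since $z'\ne0$, each other row satisfies $(Yz')_i=v$ independently with probability at most $\rho$. At least $(1+\rho)k/2-l$ other rows must do so. By (P2), for large $N$,
$$\mathbb P(B)\le(k+1)^le^{-(1-\rho)^2k/8}\le f/2.$$
On $G\setminus B$, at least $(1-\rho)k/2$ of the events $G_i$ occur. Taking expectations gives
$$h\ge\tfrac14(1-\rho)N^{-1/4}.$$

**Step 5: The other columns rule out $E_2$.** For large $N$ we have $k-l\ge N/(10Kl)\ge10qN$. By (P2),
$$\mathbb P(|I^\circ|>k)\le(e/10)^{N^{3/4}/(10K)}.$$
Now condition on all entries in the columns $J$, and suppose $|I^\circ|\le k$. The remaining columns contain at least $N^{3/4}/2$ disjoint groups of size $l$. Fix $i\in I^\circ$. Each group $J'$, independently and with probability at least $h$, admits a vector $z\in\Delta(J')$ with
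$$(Xz)_{i'}\le v\ \text{ for all }i'\in I^\circ,\qquad(Xz)_i\ne v.$$
A witness $x$ of $E_2$ has $x^TXz\ge v$. By (3.1), the existence of such a $z$ therefore forces $x_i=0$. If this happens for every $i\in I^\circ$, then $E_2$ fails. Consequently
$$\mathbb P(E_2)\le(e/10)^{N^{3/4}/(10K)}+N(1-h)^{N^{3/4}/2}\le e^{-c\sqrt N}$$
for a constant $c>0$. Since $l\le N^{1/4}$, this is at most $N^{-Kl}$ for large $N$. ∎

## 5.4 The Probability of an Equilibrium

**Theorem 5.5.** Let $p_N$ be the probability that an $N\times N$ zero-sum game with iid payoffs of a fixed law $\mu$ has a Nash equilibrium, with respect to any fixed order cone. Assume that $\mu$ is not concentrated on a line.

1. If $\mu$ is concentrated on a bounded subset of a flat, then $p_N\le e^{-cN}$ for some $c>0$ and all large $N$.
2. If $\dim\mu=\infty$, then $p_N=O(N^{-K})$ for every $K$.

*Proof.* 1. Let $F$ be the smallest flat of mass one, and let $W=F-F$. The convex cone $\mathcal C\cap W$ is a proper subset of the finite-dimensional space $W$. So there is a nonzero linear functional $\varphi$ on $W$ that is non-negative on $\mathcal C\cap W$.

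Fix $u_0\in F$, and put $A_{ij}=\varphi(X_{ij}-u_0)$. These entries are iid and bounded, and they are not constant because $F$ is minimal. By (5.1), every equilibrium of $X$ is a saddle point of $A$. By Lemma 5.3, equilibria with a support of size at most $\delta N$ have exponentially small probability.

Now fix two supports larger than $\delta N$. Apply Lemma 5.2 with $D=2$ to the corresponding block, transposed if it has more columns than rows. An equilibrium with these supports exists with probability at most $(\delta N)^{-2\delta N/7}$. There are at most $4^N$ pairs of supports, so the total is at most $e^{-N}$ for large $N$.

2. Lemma 5.4, applied to $X$ and to $-X^T$, covers equilibria with a support of size at most $N^{1/4}$. For support sizes $k\ge l>N^{1/4}$, use Lemma 5.2 with $D=84$. The total probability of these equilibria is at most
$$2\sum_{N\ge k\ge l>N^{1/4}}N^{2k}\,l^{-12k}\le2N^{2-N^{1/4}}.\qquad∎$$

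For distribution-valued games, the two cases are exhaustive.

**Corollary 5.6.** Consider tail-ordered $N\times N$ zero-sum games with iid payoffs in $\mathcal D_c$, drawn from a fixed law $\mu$.

1. If $\mu$ is not concentrated on a line, then $p_N=O(N^{-K})$ for every $K$. If in addition $\dim\mu<\infty$, for instance if the payoffs have a common finite support, the decay is exponential.
2. If the payoffs have a common finite support in $[1,\infty)$ and $\mu$ is concentrated on a line, then $p_N=1$ for every $N$.

*Proof.* By Lemma 3.2, a law of finite dimension on $\mathcal D_c$ is concentrated on a bounded subset of a flat. So part 1 follows from Theorem 5.5. In part 2, the payoffs are totally ordered and collinear. The game is therefore equivalent to a real-valued one, and the minimax theorem applies. ∎

For example, let each entry be a sure loss of $1$, $2$ or $3$, chosen uniformly and independently. An equilibrium exists only with exponentially small probability. With two loss levels instead of three, one always exists.

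## 5.5 Can the Rates Be Improved?

The exponential rate is optimal up to the constant whenever the payoffs are totally ordered. Indeed, break ties by independent uniform labels. Goldman's formula [Gol57] for the probability of a pure saddle point then gives
$$p_N\ge\frac{(N!)^2}{(2N-1)!}\ge4^{-N}.$$

In infinite dimension, the decay can be only barely faster than polynomial.

**Example 5.7.** ***For every function $\omega(N)\to\infty$, there is a law of infinite dimension on the point masses in $[1,2]$ for which the tail-ordered game has $p_N\ge N^{-\omega(N)}$ infinitely often.***

Put $t_n=2-1/n$ and $r_0=1$. Recursively choose increasing integers $N_n\ge16/r_{n-1}$ so large that
$$\omega(N_n)\ge\frac{17}{r_{n-1}}\qquad\text{and}\qquad r_n:=\frac{8\log N_n}{r_{n-1}N_n}\le\frac{r_{n-1}}2.$$
Give the point mass $\delta_{t_n}$ the probability $r_{n-1}-r_n$, and call $n$ its *level*. The levels above $n$ have total probability $r_n$.

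Let $N=N_n$. The first column has no entry above level $n$ with probability
$$(1-r_n)^N\ge e^{-2r_nN}=N^{-16/r_{n-1}}.$$
Condition on this event, and let $I$ be the set of rows whose first entry has level $n$. By (P2), $|I|\ge r_{n-1}N/4$ with probability at least $1/2$. For such an $I$, each other column has no entry above level $n$ in the rows $I$ with probability at most $e^{-r_nr_{n-1}N/4}=N^{-2}$. So with probability at least $1/2$, every other column has such an entry.

In that case, the uniform strategy on $I$ and the first column form an equilibrium with value $\delta_{t_n}$. No row gives more against the first column. Every other column gives a distribution on $[1,2]$ with an atom above $t_n$, whose moments $m_k$ eventually exceed $t_n^k$. Thus $p_N\ge\frac14N^{-16/r_{n-1}}\ge N^{-\omega(N)}$. ∎

**Remark 5.8.** The zero-sum assumption cannot be dropped from Theorem 5.5. Let both players' payoffs be independent, with a law concentrated on finitely many payoffs that have a greatest element $a$. With probability tending to one, the first row has two cells in which both players receive $a$. That row and any mixture of the two columns form an equilibrium.

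# 6 Conclusion

The scarcity of mixed equilibria in tail-ordered games does not depend on having two players, finite supports or absolutely continuous payoff laws. What matters is the mass that the payoff law gives to lines. At a fixed size, independent line-null payoffs almost surely admit only pure equilibria, and for iid totally ordered payoffs this condition is exact once two players have a choice. In large square zero-sum games with iid compactly supported payoffs, equilibria become rare as soon as the law is not concentrated on one line.

Two cases remain open here. Our necessity result assumes that the payoffs are totally ordered, so it does not give the exact criterion when payoffs can be incomparable. Theorem 5.5 does not cover unbounded laws of finite dimension. These cannot arise from compactly supported payoff distributions, but they do occur for general vector-valued games.
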